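\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\SNR}{\mathrm{SNR}_n}

\begin{document}
\title{Link Community Detection for Hypergraph Networks:\\ A Sharp Computational Threshold at Tutte's Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block models for hypergraphs put a latent label on each node. A hypergraph can also depend on latent labels of \emph{pairs} of nodes, and this structure can be invisible both to graph projection and to low-rank tensor decomposition. We study a degree-corrected block model of this kind. Each pair carries a label from a finite group, and the probability of a hyperedge on three nodes depends on the product of the three labels around it.

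We find the computational threshold of this model, including its constant. The Kesten--Stigum condition, which comes from counting paths, is replaced by $\gamma np^2\lambda^4>1$, which comes from counting planar triangulations. Here $p$ is the hyperedge density and $\lambda$ is the leading nontrivial eigenvalue of the model. The constant $\gamma$ is Tutte's $256/27$ when degrees are homogeneous, and a weighted version of it in general. Above the threshold, a polynomial-time algorithm recovers the leading component of the signal at every triple, without knowing the degree parameters. In the symmetric model it recovers all link communities exactly. Below the threshold, every polynomial of degree at most $n^c$ has vanishing correlation with the signal, although consistent estimation is statistically possible once $np\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The main reason to analyze a hypergraph network directly is that it may contain structure that pairwise summaries do not show. Ke, Shi and Xia \cite{KSX} made this precise in their degree-corrected block model (hDCBM). For certain core tensors, projecting the hypergraph to a graph erases the community signal, while a Tucker decomposition of the adjacency tensor keeps it.

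Their model attaches labels to nodes. A general exchangeable $3$-uniform hypergraph also has latent variables on pairs \cite{ES,Bal}, and the signal these carry need not have low Tucker rank. Here is the simplest example. Any two people are friends or rivals, according to a hidden fair coin. A triple is \emph{balanced} if it contains an even number of rivalries \cite{CH}. Balanced triples collaborate with one probability and unbalanced triples with another, and only the collaborations are observed. The hidden classes are communities of links rather than of nodes, a viewpoint introduced for graphs in \cite{ABL}. No two of the three labels in a triple say anything about whether it is a hyperedge. How many hyperedges does an efficient method need to extract such purely higher-order information?

We answer this question sharply. For comparison, take the graph block model with $K$ equal communities and edge probabilities $a/n$ and $b/n$. Efficient weak recovery is possible above the Kesten--Stigum (KS) threshold $(a-b)^2/[K(a+(K-1)b)]=1$. Now take $K$ link communities, and let balanced and unbalanced triples appear with probabilities $a/\sqrt n$ and $b/\sqrt n$. We show that the threshold is
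\begin{equation}\label{headline}
\frac{(a-b)^2}{K\{a+(K-1)b\}}=\frac{3\sqrt3}{16}=\Bigl(\frac{256}{27}\Bigr)^{-1/2}.
\end{equation}
The number $256/27$ is the exponential growth rate of planar triangulations \cite{Tutte}. Above \eqref{headline}, the link communities can be recovered exactly in polynomial time, up to the symmetries of the model. Below it, no polynomial of degree $n^c$ has nonvanishing correlation with the balance of a given triple.

\subsection{Related works}

For node communities in graphs, the KS threshold was predicted in \cite{DKMZ} and first attained in \cite{Mas,MNS}. It extends to degree-corrected graphs \cite{GLM} and to uniform and non-uniform hypergraphs \cite{SZ,FSZ}. When the core tensor has a trivial projection, the problem resembles noisy XOR \cite{Kun}. There the required density trades off smoothly against running time \cite{SH}, so polynomial time is not marked by a critical constant. For nonparametric hypergraph models, the estimation theory in \cite{Bal,LW} uses latent variables on nodes only. Our model is a two-dimensional analog of group synchronization \cite{ABBS}. We know of no earlier sharp threshold for recovering latent pair labels from a hypergraph.

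\begin{table}[h]
\centering
\caption{Computational thresholds in $3$-uniform hypergraphs.}
\begin{tabular}{l|c|c}
\hline
Latent structure & Critical density & Transition\\
\hline
Node labels, informative projection \cite{SZ} & $n^{-2}$ & KS constant\\
Node labels, parity core \cite{Kun,SH} & $n^{-3/2}$ & smooth trade-off\\
Link labels (this paper) & $n^{-1/2}$ & Tutte's constant\\
\hline
\end{tabular}
\end{table}

The closest results come from random topology. The scale $n^{-1/2}$ governs simple connectivity of random $2$-complexes \cite{BHK}. Luria and Peled \cite{LP} showed that $(256n/27)^{-1/2}$ is the sharp threshold for all triangles to bound embedded discs, and Luria and Tessler \cite{LT} treated spanning spheres. These are existence results, with no planted signal or noise. To obtain an inference threshold, we must combine the weak evidence of many dependent discs efficiently. We must also show that no other $2$-complex is more useful than a disc.

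Several techniques are borrowed. Signed subgraph counts evaluated by color coding \cite{AYZ} were used for block models in \cite{HS}. Summing over exponentially many shapes is the idea behind the Otter threshold in graph matching \cite{MWXY}, and chains of bounded gadgets are used in \cite{Li,Mao}. Our lower bound uses the low-degree estimation framework of \cite{SW} and the duality method of \cite{SoW}, which \cite{FS} applies to planted hypergraphs. Lemma~\ref{lem:glue} is the gluing rule of two-dimensional lattice gauge theory \cite{Mig}. Lemma~\ref{lem:pairs} extends an inequality that follows, for minimal cycles, from Fogelsanger's rigidity theorem \cite{Fog,Oba}. Lemma~\ref{lem:cut} adapts planarization by breadth-first layers \cite{DV}.

\subsection{Our contributions}
\begin{itemize}
\item We give a polynomial-time method, Disc-Count, that is entrywise consistent everywhere above the threshold (Theorem~\ref{thm:upper}). It covers every finite label group and unknown degree parameters.
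\item We prove a lower bound with the same constant for polynomials of degree up to $n^c$ (Theorem~\ref{thm:lower}).
\item We show that the $2$-complexes able to carry information have the same exponential growth rate as planar triangulations, with a bound that is uniform over their topology and singularities (Theorem~\ref{thm:count}).
\end{itemize}
Section~\ref{sec:back} fixes terminology, Section~\ref{sec:method} presents the model and the method, and Section~\ref{sec:theory} states the results. Section~\ref{sec:conc} concludes. All proofs are in the appendices.

\section{Some background on triangulations and class functions}\label{sec:back}

Let $\T_s$ be the set of plane triangulations of a triangle with $s$ interior vertices and no loops or multiple edges, up to isomorphisms fixing the three outer vertices. Each has $2s+1$ inner faces and no nontrivial automorphism fixing the outer vertices. Tutte \cite{Tutte} proved that
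\[
|\T_s|=\frac{2\,(4s+1)!}{(s+1)!\,(3s+2)!},\qquad\text{so that}\quad |\T_s|^{1/s}\to\frac{256}{27}.
\]

\begin{definition}[Weighted Tutte constant]
For a probability measure $\nu$ on $(0,1]$ with moments $\mu_k$, let
\[
W_s=\sum_{T\in\T_s}\ \prod_{u\in V(T)}\mu_{\deg u},\qquad \gamma(\nu)=\limsup_{s\to\infty}W_s^{1/s}.
\]
\end{definition}
\noindent If $\nu$ is the point mass at $1$, then $\gamma(\nu)=256/27$.

Let $G$ be a group of order $K\ge2$ with identity $1$. A \emph{class function} is a real function on $G$ that is constant on conjugacy classes. It is \emph{symmetric} if it is also invariant under inversion. Convolution is $(u*u')(x)=K^{-1}\sum_yu(y)u'(y^{-1}x)$. It is commutative on class functions and preserves symmetric class functions.

For a set $\alpha$ of triples and an array $(Y_e)$, write $Y^\alpha=\prod_{e\in\alpha}Y_e$. For a vector $\theta$, write $\theta^\alpha=\prod_{ijk\in\alpha}\theta_i\theta_j\theta_k$. The \emph{pairs of} $\alpha$ are the pairs contained in its triples.

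\section{Disc-Count for link community detection}\label{sec:method}

\subsection{The link block model and its tensor form}

For $1\le i<j\le n$, draw labels $g_{ij}$ independently and uniformly from $G$, and put $g_{ji}=g_{ij}^{-1}$. Let $h_{ijk}=g_{ij}g_{jk}g_{ki}$, and call the triple \emph{balanced} if $h_{ijk}=1$. Fix a strictly positive, nonconstant, symmetric class function $\phi$ with mean one. Given the labels, the entries of the adjacency tensor are independent over unordered triples, with
\begin{equation}\label{model}
\PP(\A_{ijk}=1\mid g)=q_{ijk}\,\phi(h_{ijk}),\qquad q_{ijk}=p\,\theta_i\theta_j\theta_k .
\end{equation}
The right side does not depend on the order of $i,j,k$. This has the form of the hDCBM with core tensor $\mathcal P(a,b,c)=\phi(abc)$, except that the core is indexed by the labels of the three pairs. The example in Section~\ref{sec:intro} is $G=\{\pm1\}$.

A \emph{switching} $g_{ij}\mapsto\sigma_i^{-1}g_{ij}\sigma_j$, with $\sigma_i\in G$, does not change \eqref{model}. We remove this ambiguity by anchoring at node $1$. The \emph{link communities} are the $K$ classes of ordered pairs $(j,k)$, with $j,k\neq1$, defined by the value of $\bar g_{jk}=h_{1jk}$.

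Let $\psi=\phi-1$. Let $\lambda>0$ be the spectral norm of the symmetric matrix $M(a,b)=\psi(a^{-1}b)/K$, and let $\Pi_\pm$ project onto its eigenspaces for $\pm\lambda$. Define $X(a)=K(\Pi_+-\Pi_-)(1,a)$. Since $\psi^{*f}(a)=KM^f(1,a)$,
\begin{equation}\label{conv}
\|\psi^{*f}\|_\infty\le K\lambda^f,\qquad \lambda^{-f}\psi^{*f}\to X\quad\text{as $f\to\infty$ through odd integers.}
\end{equation}
Thus $X$ is a symmetric class function with mean zero and $|X|\le K$. The function $\lambda X\ne0$ is the projection of the signal $\psi$ onto the leading eigenspace, and $X(h_e)$ is our target. In the \emph{symmetric model}, $\phi$ is constant on $G\setminus\{1\}$, and then $\lambda X=\psi$.

\subsection{The oracle approach}

Suppose for now that the $q_e$ are known, and put $Y_e=\A_e-q_e$, so that $\E[Y_e\mid g]=q_e\psi(h_e)$.

\begin{lem}[Gluing]\label{lem:glue}
Let $S$ be a set of triples, and let $u_e$, $e\in S$, be symmetric class functions with convolution $u$.
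\begin{itemize}
\item[(a)] Let $R$ be a set of $|S|-1$ pairs, each lying in exactly two triples of $S$, that join $S$ into a tree. The average of $\prod_eu_e(h_e)$ over the labels on $R$ is $u(w)$, where $w$ is a product of the remaining labels.
\item[(b)] If $S$ is the set of inner faces of a triangulation of the triangle $ijk$, then
$\E[\prod_eu_e(h_e)\mid g_{ij},g_{jk},g_{ki}]=u(h_{ijk})$.
\end{itemize}
\end{lem}

By (b) and \eqref{conv}, a large triangulated disc $B$ with boundary $ijk$ gives a monomial $Y^B$ whose conditional mean is about $q^B\lambda^{|B|}X(h_{ijk})$. Sum these monomials over all discs with $s$ interior nodes. If they were uncorrelated, the squared signal-to-noise ratio would be roughly $p\lambda^2\,\SNR^s$, where
\begin{equation}\label{snr}
\SNR=\gamma(\nu)\,np^2\lambda^4
\end{equation}
and $\nu$ is the limiting distribution of the $\theta_i$. This heuristic suggests taking $s\asymp\log n$. We use a subfamily of discs that has almost the same growth rate, and for which both the correlations and the computation can be controlled.

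\subsection{Disc-Count}

Fix an integer $s$, and put $b=s+9$ and $L=\lceil\log_2n\rceil$. Choose three vertex-disjoint faces of an icosahedron, called the entry, the exit and the side.
\begin{itemize}
\item A \emph{layer} is obtained by removing the entry and exit faces and replacing the side face by any $T\in\T_s$, called the type of the layer. It has $2b$ faces and $b$ \emph{new} vertices, namely those not on the entry.
\item A \emph{tube} is a sequence of $L$ layers, each exit being identified with the next entry. The last exit is closed by one face, the \emph{cap}.
\item A \emph{template} is obtained by joining a \emph{center} vertex to the corners of a root triangle and filling each of the three resulting triangles with a tube.
\end{itemize}
All identifications follow a fixed rule. A template belongs to $\T_N$ with $N=3bL+1$, and has $f=2N+1$ faces. A \emph{copy} at a triple $e$ is a template whose root is mapped to $e$ in a fixed order and whose interior vertices are mapped injectively to other nodes. We also regard a copy as a set of $f$ triples.

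\medskip
\noindent\emph{Disc-Count} (Input: $\A$, $K$, $\lambda$, $s$. Output: $\hat X_e$ for every triple $e$.)
\begin{enumerate}
\item \emph{Splitting.} Put each hyperedge in $\A^{(2)}$ with probability $\eta=1/\log n$, and otherwise in $\A^{(1)}$. Fix a set $V_0$ of $\lfloor n/\log n\rfloor$ nodes, with complement $V_1$.
\item \emph{Degree correction.} In $\A^{(1)}$, let $d_0$ count the hyperedges inside $V_0$, and let $d_i$ count those formed by $i$ and two other nodes of $V_0$. Put $\hat q_{ijk}=2d_id_jd_k/(9d_0^2)$ and $Y_e=\A^{(1)}_e-\hat q_e$.
\item \emph{Counting.} For $e\subset V_1$, approximate $\Phi_e=\sum_BY^B$, the sum over copies at $e$ inside $V_1$, as follows. Color $V_1\setminus e$ uniformly with $N$ colors, keep the copies whose interior nodes have distinct colors, and multiply their sum by $N^N/N!$. Average over $\lceil n\exp(N)\rceil$ independent colorings. Divide by $\lambda^f\hat Z_e$, where $\hat Z_e$ is $\sum_B\hat q^B$ with the injectivity requirement dropped. Truncate to $[-K,K]$ to get $\tilde X_e$. For $e\not\subset V_1$, put $\tilde X_e=0$.
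\item \emph{Refinement.} Put $Y'_e=(1-\eta)\A^{(2)}_e/(\eta\hat q_e)-1$. Summing over distinct nodes outside $\{i,j,k\}$, output
\begin{equation}\label{refine}
\hat X_{ijk}=\frac1{\lambda^7n^4}\sum_{w,x,y,z}Y'_{ijw}Y'_{jwx}Y'_{jkx}Y'_{kxy}Y'_{kiy}Y'_{iyz}Y'_{izw}\,\tilde X_{wxy}\tilde X_{wyz}.
\end{equation}
\end{enumerate}

\noindent{\bf Remark} \emph{(Complexity)}. For a given coloring, the sum over tubes is computed layer by layer. The state is an ordered triple and a set of used colors. Since $N=O(s\log n)$, the total time is $n^{O(s)}$.

\subsection{Comparison with projection and local propagation}

The mean of $\phi(h_{ijk})$ given any two of its three labels is $1$. So the expected weight of $ij$ in the projected graph does not depend on $g_{ij}$. The population tensor given the node parameters has rank one off the diagonal, and it carries no information on the labels either.

One might instead start from an anchor node and infer one pair label from the other two in a triple. The noiseless version of this process percolates at $4np^2=1$ \cite{KPS}. Using all stacked triangulations improves the constant $4$ to $27/4$ \cite{LuP}. Both constants are below $256/27$, which explains why each layer must range over all of $\T_s$.

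\section{Statistical properties}\label{sec:theory}

The group $G$ and the function $\phi$ are fixed as $n\to\infty$. We scale $p$ so that $\theta_i\le1$, and assume for a constant $\theta_0>0$ that
\begin{equation}\label{cond}
\theta_i\in[\theta_0,1],\qquad \frac1n\sum_i\delta_{\theta_i}\to\nu\ \text{ weakly},\qquad 1\in\mathrm{supp}(\nu).
\end{equation}
Write $\gamma=\gamma(\nu)$. Constants $C$ do not depend on $n$.

\subsection{Recovery above the threshold}

\begin{theorem}[Entrywise consistency of Disc-Count]\label{thm:upper}
Assume \eqref{cond}, $p=O(n^{-1/2})$ and $\liminf_n\SNR>1$. There is a fixed $s$ for which Disc-Count runs in polynomial time and
\[
\max_e|\hat X_e-X(h_e)|\to0\qquad\text{in probability.}
\]
\end{theorem}

\begin{corollary}[Exact recovery]\label{cor:exact}
In the symmetric model, under the conditions of Theorem~\ref{thm:upper}, the set of balanced triples and the partition into link communities are recovered exactly in polynomial time with probability $1-o(1)$.
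\end{corollary}

\noindent Two remarks are in order.
\begin{enumerate}
\item \emph{Denser networks.} A hypergraph with $p\gg n^{-1/2}$ can first be thinned at random to satisfy the conditions.
\item \emph{Degree heterogeneity.} Moments are log-convex and the mean degree of a plane triangulation is below $6$, so
\[
\tfrac{256}{27}\,\mu_6\le\gamma(\nu)\le\tfrac{256}{27}.
\]
The expected number of hyperedges is proportional to $p\mu_1^3$, and $\mu_6>\mu_1^6$ unless $\nu$ is a point mass. So heterogeneity strictly reduces the number of hyperedges needed. For graphs the correction involves only the second moment \cite{GLM}. Here the definition of $\gamma$ involves moments of all orders.
\end{enumerate}

\subsection{Hardness below the threshold}

\begin{theorem}[Sharp low-degree lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Assume \eqref{cond} and $\limsup_n\SNR<1$. Let $\chi$ be a class function with mean zero and $|\chi|\le1$. For all large $n$, every triple $e_0$, and every polynomial $P$ of degree at most $n^c$,
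\[
\bigl(\E[\chi(h_{e_0})P(\A)]\bigr)^2\le Cp\,\E[P(\A)^2].
\]
The coefficients of $P$ may depend on $p$, $\theta$, $G$ and $\phi$.
\end{theorem}

For $\chi$ proportional to $\psi$, the single entry $\A_{e_0}$ already has squared correlation of order $p$. Below the threshold, the rest of the hypergraph improves this by at most a constant factor. Above it, the proof of Theorem~\ref{thm:upper} shows that $\Phi_e$, computed with the true $q$, is a polynomial of degree $O(\log n)$ whose correlation with $X(h_e)$ tends to one. For polynomials, the transition is therefore sharp unconditionally. For arbitrary polynomial-time algorithms, Theorem~\ref{thm:lower} is the usual form of evidence and not a proof of hardness.

In the symmetric model with $\theta_i\equiv1$ and probabilities $a/\sqrt n$ and $b/\sqrt n$, we have $\sqrt np=\{a+(K-1)b\}/K$ and $\lambda=|a-b|/\{a+(K-1)b\}$. Then $\SNR=1$ is \eqref{headline}. The next result shows that this threshold is far from the statistical one.

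\begin{proposition}[Exhaustive search]\label{prop:ls}
Assume \eqref{cond}. Let $\hat g$ minimize $\sum_e\{\A_e-q_e\phi(\hat h_e)\}^2/q_e$ over all labelings. With probability $1-o(1)$, $\ n^{-3}\sum_e\{\phi(\hat h_e)-\phi(h_e)\}^2\le C/(np)$.
\end{proposition}

\subsection{Counting the informative complexes}

A polynomial may use any set of triples, including surfaces of high genus and complexes that are not surfaces. Only the following sets turn out to matter.

\begin{definition}
A set $F$ of triples is \emph{inseparable} if, for each partition $F=F_1\sqcup F_2$ into nonempty sets, the pairs common to $F_1$ and $F_2$ contain a cycle. If $F$ covers $v$ nodes and $|F|\ge2$, its \emph{excess} is $\xi=|F|-2v+4$.
\end{definition}

A triangulated sphere is inseparable and has excess zero.

\begin{theorem}[Enumeration]\label{thm:count}
Every inseparable set with at least two triples has $\xi\ge0$. Moreover, there is an absolute constant $C_0$ such that, under \eqref{cond}, for each $\delta>0$ there is $C_\delta$ with
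\[
\sum_F\theta^F\le\bigl\{(1+\delta)\gamma n\bigr\}^{v-3}\,\bigl\{C_\delta(2v+\xi)^{C_0}\bigr\}^{\xi+1}.
\]
This holds for all large $n$, uniformly in $v\ge4$, $\xi\ge0$ and the triple $e_0$. The sum is over inseparable $F\ni e_0$ with $v$ nodes and excess $\xi$.
\end{theorem}

Each unit of excess thus gains a factor polynomial in $|F|$, while it costs a factor $p=O(n^{-1/2})$ in the lower bound. This is why spheres alone determine the threshold.

\section{Conclusion}\label{sec:conc}

For communities carried by the links of a hypergraph, triangulated discs play the role that paths play for node communities. This gives a sharp computational threshold, across which the performance of low-degree methods jumps from trivial to perfect. It also identifies the exact effect of degree heterogeneity.

Three questions remain. The exponent in our running time grows as $\SNR\downarrow1$, and a fast spectral version would be desirable. For cores that do not come from a group, spheres glued along a single pair may carry information, and the constant may change. For hyperedges of order four or more, we expect stacked spheres to determine the threshold of the corresponding abelian model, but we have no analog of Theorem~\ref{thm:count}.

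\appendix

\section{Proofs of results in the main text}

We write $\phi_e=\phi(h_e)$ and $\psi_e=\psi(h_e)$.

\subsection{Proof of Lemma~\ref{lem:glue}}

Orient the triples coherently along the tree, which is allowed because the $u_e$ are symmetric. If $g$ is uniform, then $\E[u(ag)u'(g^{-1}b)]=(u*u')(ab)$. Class functions are invariant under cyclic rotation of a word. So averaging over one pair of $R$ merges two polygons and convolves their functions. Repeating this gives (a), with $w$ the boundary word of the final polygon.

For (b), take for $R$ a spanning tree of the dual graph on the inner faces. The other interior edges form trees attached to the boundary. They cancel in $w$, so $w$ is conjugate to $h_{ijk}^{\pm1}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The hypergraph $\A^{(1)}$ follows \eqref{model} with $p$ replaced by $(1-\eta)p$. Until the last part of the proof, $p$ and $q_e$ refer to $\A^{(1)}$. Put $\zeta=p\lambda^2$ and $t=n\zeta^2$. Then $t\asymp1$ and $\liminf\gamma t>1$.

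\paragraph{Degree correction.}
Of two distinct triples, each has a pair outside the other, so their entries in $\A^{(1)}$ are uncorrelated. Let $S_0=\sum_{i\in V_0}\theta_i$. Up to factors $1+O(\log n/n)$, we have $\E d_i=p\theta_iS_0^2/2\asymp n^{3/2}/\log^2n$ and $\E d_0=pS_0^3/6$. The variances are at most the means. By Chebyshev's inequality and a union bound, with probability $1-o(1)$,
\begin{equation}\label{qhat}
\hat q_e=q_e(1+\delta_e),\qquad\max_e|\delta_e|\le Cn^{-1/8}.
\end{equation}
The counts $d_0,d_i$ involve only pairs meeting $V_0$. Hence they are independent of all labels and hyperedges inside $V_1$. We condition on them and assume \eqref{qhat}. For triples inside $V_1$,
\[
\E[Y_e\mid g]=q_e(\psi_e-\delta_e),\qquad \E[Y_e^2\mid g]\le(1+Cp)\,q_e\phi_e .
\]
Because $\psi$ has mean zero, the convolution of the functions $\psi-\delta_e$ over a nonempty set $S$ is
\begin{equation}\label{pert}
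\psi^{*|S|}+\prod_{e\in S}(-\delta_e),\qquad\text{which is bounded by }(K+1)\lambda^{|S|}.
\end{equation}

\paragraph{Reduction to overlapping copies.}
Fix a root $e_0\subset V_1$, and let $Z=\sum_Bq^B$. We will show, uniformly in $e_0$, that
\begin{equation}\label{L2}
\E\bigl\{\Phi_{e_0}/(\lambda^fZ)-X(h_{e_0})\bigr\}^2\to0.
\end{equation}

Give a copy $B$ the probability $q^B/Z$. In a template, the number $d(u)$ of faces at a new vertex $u$ depends only on the position and type of its own layer. At the center and the root vertices it is constant. So this law arises from the following \emph{independent process}, conditioned on injectivity. Choose the center with probability proportional to $\theta_i^{12}$. Independently for each layer, choose its type and the nodes $i_u\in V_1\setminus e_0$ of its new vertices with probability proportional to $\prod_u\theta_{i_u}^{d(u)}$.

Given the types, each vertex is sent to any given node with probability $O(1/n)$. Hence injectivity has probability $1-O(N^2/n)$. With \eqref{qhat}, this also gives $\hat Z_{e_0}=(1+o(1))Z$.

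By Lemma~\ref{lem:glue}(b), \eqref{conv} and \eqref{pert}, the mean of $Y^B$ given the three root labels is $q^B\lambda^f\{X(h_{e_0})+o(1)\}$, uniformly in $B$. Let $u$ be the number of interior nodes common to two copies $B,B'$. If $u=0$, then $Y^B$ and $Y^{B'}$ are independent given the root labels. Two independent random copies have $u\ge1$ with probability $O(N^2/n)$. So \eqref{L2} follows from
\begin{equation}\label{overlap}
(\lambda^fZ)^{-2}\sum_{B,B':\,u\ge1}\bigl|\E Y^BY^{B'}\bigr|\to0 .
\end{equation}

\paragraph{One pair of copies.}
Let $w=|B\cap B'|$ and $k=2u-w$. The common nodes and pairs form a simple graph $J$ with $u+3$ vertices, which includes the root triangle. Drawn inside $B$, it has at most $2u+1$ bounded regions, and $w$ of them are the common triples. Thus $k\ge-1$. The triples of $B\setminus B'$ fall into at most $k+1$ regions, each connected through pairs that are not in $B'$. The same holds with $B$ and $B'$ exchanged.

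Apply Lemma~\ref{lem:glue}(a) and \eqref{pert} in each of these regions. The pairs averaged in one region occur in no other triple of $B\cup B'$. Moreover $\E\phi^{B\cap B'}=1$, since every nonempty set of faces of a disc has a pair lying in only one of them. Therefore
\begin{equation}\label{pairbound}
\frac{|\E Y^BY^{B'}|}{\lambda^{2f}q^Bq^{B'}}\le C(K+1)^{2k+2}\frac{\zeta^{-w}}{\theta^{B\cap B'}}=C(K+1)^{2k+2}\,\zeta^{k}\,\mathcal R,\qquad \mathcal R=\frac{(n/t)^u}{\theta^{B\cap B'}} .
\end{equation}

\paragraph{The shape of an overlap.}
Call a layer of $B'$ \emph{full} if all its faces belong to $B$, \emph{empty} if none of its new vertices belongs to $B$, and \emph{mixed} otherwise. We need three facts.
\begin{itemize}
\item[(i)] A full layer never directly follows an empty one in a tube.
\item[(ii)] At most $9(k+1)$ layers are mixed.
\item[(iii)] If $u\ge1$ and $k\le0$, then all layers of some tube are full.
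\end{itemize}
Fact (i) holds because the entry of a layer consists of new vertices of the previous layer.

For (ii), draw $J$ inside $B'$ and add edges until it is a maximal plane graph $J^+$ on the same vertices. Its $2u+1$ bounded faces are triangles, and exactly $k+1$ of them are not common triples. A common node that lies on a triple of $B'\setminus B$ lies on one of these $k+1$ faces. So there are at most $3(k+1)$ such nodes. Every mixed layer contains one. Otherwise all faces at each common node of the layer would be common, and by connectedness the layer would be full. A node lies in at most three layers, which proves (ii).

For (iii), the case $k=-1$ means that all faces of $B'$ are common. If $k=0$, each side of the single exceptional face of $J^+$ belongs to a common triple or to the root. This face is therefore bounded by a $3$-cycle of $B'$, which differs from the root because $u\ge1$. Such a cycle lies within one of the three triangles at the center. The two other tubes are full.

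\paragraph{Summing over overlaps.}
Fix $B$, and expose $B'$ layer by layer in the independent process, discarding non-injective outcomes. The weight $\mathcal R$ is a product of factors for the center, the caps and the layers. A layer receives $n/t$ for each new vertex in $B$, and the reciprocal $\theta$-weight of each of its faces in $B$. The caps contribute at most $\theta_0^{-9}$, and the center contributes $O(\log n)$ in expectation. We bound the conditional expectation of the factor of a layer on each of the three events.

An empty layer has factor $1$, since each of its faces contains a new vertex. For a mixed layer, each new vertex falls in $B$ with probability $O(N/n)$, independently given the type. Its contribution is $O(\log^bn)$.

Given the entry, at most two outcomes make the layer full. Indeed, every pair lies in at most two faces of $B$. So there are at most two choices for the image of the face on a given entry edge. Crossing edges then determines the images of all $17$ remaining faces of the icosahedron, and the disc that fills the side. This disc determines the type and its map.

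The normalizing constant in the law of a layer is at least $c_1n^bW_s$ for large $n$, where $c_1>0$ depends only on $\theta_0$. This is because the three corners of the side have $d(u)=\deg_T(u)+3$, and the six new vertices outside $T$ have $d(u)\le8$. For a full outcome, the product of $\prod_u\theta_{i_u}^{d(u)}$ and the reciprocal weights of the faces is at most $\theta_0^{-12}$. So the full event contributes at most
\[
\frac{2\theta_0^{-12}(n/t)^b}{c_1n^bW_s}\le\frac{C_1}{t^sW_s},
\]
with $C_1$ independent of $s$. Since $\liminf\gamma t>1$, we can fix $s$ so that this is at most $1/2$ for all large $n$.

By (i) and (ii), for a given $k$ there are at most $(3L+1)^{18(k+1)+3}$ patterns of full, empty and mixed layers. Using (iii) and \eqref{pairbound}, the left side of \eqref{overlap} is at most
\[
\zeta^{-1}2^{-L}\log^Cn+\sum_{k\ge1}\zeta^k(\log n)^{C(k+1)}=O(n^{-1/2}\log^{C'}n).
\]
This proves \eqref{overlap} and \eqref{L2}.

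\paragraph{Color coding.}
Given the data, each colored sum is unbiased for $\Phi_{e_0}$. Its second moment is at most
\[
\frac{N^N}{N!}\sum_{B,B'}|\E Y^BY^{B'}|\le C\exp(N)(\lambda^fZ)^2 .
\]
Averaging over colorings therefore adds $O(1/n)$ to \eqref{L2}. Truncation does not increase the error, and only a fraction $o(1)$ of the triples meet $V_0$. Hence
\begin{equation}\label{avg}
n^{-3}\sum_e|\tilde X_e-X(h_e)|\to0\qquad\text{in probability.}
\end{equation}

\paragraph{Refinement.}
Condition on $g$, $\A^{(1)}$ and the colorings. The entries of $\A^{(2)}$ are then independent Bernoulli variables. We have $\E Y'_e=\psi_e+o(1)$ uniformly over triples with $\A^{(1)}_e=0$, and $Y'_e=-1$ for the others. By a Chernoff bound, with probability $1-o(1)$ every pair lies in $O(\sqrt n)$ hyperedges. So the exceptional triples affect a fraction $O(n^{-1/2})$ of the terms in \eqref{refine}, for every root. With \eqref{avg}, the conditional mean of $\hat X_{ijk}$ is uniformly within $o_P(1)$ of the sum $H_{ijk}$ obtained from \eqref{refine} by replacing $Y'_e$ by $\psi_e$ and $\tilde X_e$ by $X(h_e)$.

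The nine triples in \eqref{refine} triangulate $ijk$, and $\psi^{*7}*X*X=\lambda^7X$. By Lemma~\ref{lem:glue}(b), the mean of $H_{ijk}$ given the root labels is $X(h_{ijk})+O(1/n)$. Changing another label changes $H_{ijk}$ by $O(1/n)$ if its pair meets the root, and by $O(1/n^2)$ otherwise. The bounded differences inequality and a union bound give $\max_e|H_e-X(h_e)|\to0$ in probability.

It remains to control the fluctuation due to $\A^{(2)}$. We use the Kim--Vu inequality \cite{KV}. Let $Q$ be a multilinear polynomial of degree $d$, with nonnegative coefficients, in $m$ independent Bernoulli variables. Let $E'$ be the largest expectation of a partial derivative of positive order, and let $E=\max(\E Q,E')$. Then, for $y>1$,
\[
\PP\bigl(|Q-\E Q|>C_d\sqrt{EE'}\,y^d\bigr)\le C_d\,m^{d-1}\exp(-y).
\]
Expand \eqref{refine} and separate the terms by sign. This gives a bounded number of such polynomials, each with mean $O(1)$. Any $u\ge1$ of the vertices $w,x,y,z$, together with the root, span at most $2u-1$ of the seven triples that carry $Y'$. Hence
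\[
E'\le C\max_{1\le u\le4}n^{-u}(\eta p)^{-(2u-1)}\le Cn^{-1/2}\log^7n .
\]
Taking $y=\log^2n$ and a union bound over roots completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}

In the symmetric model, $X=\pm(K\,1_{\{1\}}-1)$. Rounding $\hat X$ to these two values identifies all balanced triples. The anchored labels $\bar g_{jk}$, $1<j<k$, are independent and uniform. For $i,j,k\ne1$, the triples $1jk$ and $ijk$ are both balanced exactly when $\bar g_{jk}=1$ and $\bar g_{ij}=\bar g_{ik}$. In that case join $(i,j)$ to $(i,k)$, and $(j,i)$ to $(k,i)$. Joined ordered pairs lie in the same community.

Conversely, let $(i,j)$ and $(i',j')$ be disjoint pairs with the same label $a$. For two further nodes $x,y$, the path
\[
(i,j),\ (i,y),\ (x,y),\ (i',y),\ (i',j')
\]
is present if $\bar g_{jy}=\bar g_{ix}=\bar g_{xi'}=\bar g_{yj'}=1$ and $\bar g_{iy}=\bar g_{xy}=\bar g_{i'y}=a$. This has probability $K^{-7}$, independently over $n/2-O(1)$ disjoint choices of $(x,y)$. By a union bound, all such pairs are connected with probability $1-o(1)$. Two overlapping pairs with the same label are connected through a third pair with that label, disjoint from both. So the connected components are the link communities. \qed

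\subsection{Proof of Theorem~\ref{thm:lower}}

Let $x=\chi(h_{e_0})$, $D=n^c$ and $Y_e=\A_e-q_e$. Note that $p=O(n^{-1/2})$.

\paragraph{A dual certificate.}
For a set $\beta$ of triples, define the tilted expectation $\E_\beta[\,\cdot\,]=\E[\phi^\beta\,\cdot\,]/\E\phi^\beta$. Define numbers $c_\alpha$ recursively by
\begin{equation}\label{rec}
\sum_{\beta\subseteq\alpha}c_\beta\,\E_\beta[\psi^{\alpha\setminus\beta}]=\E[x\psi^\alpha].
\end{equation}
In particular $c_\emptyset=0$. Put
\[
\omega_e=\frac{\A_e-q_e\phi_e}{1-q_e\phi_e},\qquad U=\sum_{|\beta|\le D}\frac{c_\beta\,\omega^\beta}{\E\phi^\beta}.
\]
Given $g$, the $\omega_e$ are independent and centered, with $\E[\omega_eY_e\mid g]=q_e\phi_e$ and $\E[\omega_e^2\mid g]\le(1+Cp)q_e\phi_e$. By \eqref{rec},
\[
\E[UY^\alpha]=q^\alpha\,\E[x\psi^\alpha]=\E[xY^\alpha]\qquad\text{for }|\alpha|\le D .
\]
Thus $\E[xP]=\E[UP]$ for every $P$ of degree at most $D$. By the Cauchy--Schwarz inequality, it suffices to prove $\E U^2=O(p)$. For $c<1/2$ and large $n$, orthogonality gives
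\begin{equation}\label{Unorm}
\E U^2\le2\sum_{|\alpha|\le D}\frac{c_\alpha^2\,q^\alpha}{\E\phi^\alpha}.
\end{equation}

\paragraph{Only inseparable sets contribute.}
Suppose $\alpha\cup\{e_0\}=F_1\sqcup F_2$, where $e_0\in F_1$, $F_2\neq\emptyset$, and the common pairs form a forest. Consider the two families of conjugacy classes of the $h_e$, for $e\in F_1$ and for $e\in F_2$. They are independent given the labels on the forest. A switching carries any labeling of a forest to any other, and it preserves both the uniform law and these conjugacy classes. So the conditional laws do not depend on the labels on the forest, and the two families are independent.

We show $c_\alpha=0$ by induction on $|\alpha|$. The induction hypothesis gives $c_\beta=0$ for each $\beta\subsetneq\alpha$ that meets $F_2$. With $\alpha_1=\alpha\cap F_1$, independence and \eqref{rec} give
\[
c_\alpha=\E[\psi^{F_2}]\Bigl(\E[x\psi^{\alpha_1}]-\sum_{\beta\subseteq\alpha_1}c_\beta\,\E_\beta[\psi^{\alpha_1\setminus\beta}]\Bigr)=0 .
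\]

\paragraph{The size of the coefficients.}
The set $\alpha=\{e_0\}$ contributes $O(p)$ to \eqref{Unorm}. Now let $F=\alpha\cup\{e_0\}$ be inseparable, with $|F|\ge2$ and excess $\xi$. Call a pair \emph{regular} if it lies in exactly two triples of $F$ and not in $e_0$. The \emph{patches} of $F$ are its components under adjacency through regular pairs. In particular $\{e_0\}$ is a patch. By inseparability, each patch has a side that is not regular. By \eqref{sing} below, the number $r$ of patches is at most $9\xi+6$.

In an inseparable set with at least two triples, every pair lies in at least two triples. So any $\beta\subseteq\alpha$ with $c_\beta\ne0$ is a union of patches. Unrolling \eqref{rec} expresses $c_\alpha$ as a signed sum of the products
\[
\E[x\psi^{\beta_1}]\prod_{j=1}^{l-1}\E_{\beta_j}[\psi^{\beta_{j+1}\setminus\beta_j}],
\]
over chains $\emptyset\ne\beta_1\subsetneq\dots\subsetneq\beta_l=\alpha$ of unions of patches. There are at most $r^r$ such chains.

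The regular pairs of a patch $S$ appear neither in $x$ nor in another patch. By Lemma~\ref{lem:glue}(a), averaging over a spanning tree of them turns $\psi^S$ into a quantity of modulus at most $K\lambda^{|S|}$. It turns $\phi^S$ into a value of $\phi^{*|S|}$, which is at least $\min\phi$. Therefore
\[
|c_\alpha|\le(Kr)^r\lambda^{|\alpha|},\qquad\E\phi^\alpha\ge(\min\phi)^r .
\]

\paragraph{Summation.}
Each $F$ arises from two sets, $\alpha=F$ and $\alpha=F\setminus\{e_0\}$. Also $r\le|F|$ and $|F|-1=2(v-3)+\xi+1$. Choose $\delta>0$ and $\kappa<1$ such that $(1+\delta)\SNR\le\kappa$ for large $n$. By \eqref{Unorm} and Theorem~\ref{thm:count},
\[
\E U^2\le Cp+\sum_{\substack{v\ge4,\ \xi\ge0\\ 2v+\xi\le D+5}}\kappa^{v-3}\bigl\{Cp\,(2v+\xi)^{C_0+18}\bigr\}^{\xi+1}.
\]
Take $c=1/\{4(C_0+18)\}$. The expression in braces is then at most $1/2$ for large $n$. Applying this to all but one of its $\xi+1$ copies gives
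\[
\E U^2\le Cp+Cp\sum_{v,\xi}\kappa^{v-3}2^{-\xi}(2v+\xi)^{C_0+18}=O(p).\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:ls}}

Condition on $g$. For another labeling $g'$, let $\Delta=\sum_eq_e(\phi'_e-\phi_e)^2$. Its loss is at most that of $g$ only if $2\sum_e(\A_e-q_e\phi_e)(\phi'_e-\phi_e)\ge\Delta$. The summands are independent, centered and bounded, with total variance $O(\Delta)$. By Bernstein's inequality, this event has probability at most $\exp(-\Delta/C)$. A union bound over the $K^{\binom n2}$ labelings gives $\Delta=O(n^2)$ at the minimizer with probability $1-o(1)$. \qed

\section{Proof of the enumeration theorem}

\subsection{Inseparable sets are nearly surfaces}

\begin{lem}\label{lem:pairs}
An inseparable set $F$ with $v$ nodes and $\ell$ pairs satisfies $\ell\ge3v-6$.
\end{lem}

\begin{proof}
Regard the boundary of a triple as a vector over $\mathbb F_2$ indexed by pairs. These vectors define a matroid on $F$. They lie in the cycle space of a connected graph, so the rank satisfies $\rho\le\ell-v+1$.

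Let $F_1,\dots,F_m$ be the connected components of the matroid, with ranks $\rho_i$ and with $\ell_i$ pairs. We claim that $3\rho_i\ge2\ell_i-3$. Build $F_i$ starting from one triple, for which equality holds. If the current set $H$ is not $F_i$, some circuit $\Gamma$ meets both $H$ and $F_i\setminus H$. Choose it with $S=\Gamma\setminus H$ minimal. Then $S$ is independent and is a circuit of the contraction by $H$, so adding it raises the rank by $|S|-1$. The boundary of $S$ is a nonzero even subgraph on the pairs of $H$, so it has at least three edges. Every new pair lies in at least two triples of $S$. Hence there are at most $(3|S|-3)/2$ new pairs, and the claimed inequality is preserved.

If $m=1$, we get $3\rho\ge2\ell-3$. If $m\ge2$, each $F_i$ shares at least three pairs with the other components. A pair lying in $j\ge2$ components is overcounted $j-1\ge j/2$ times in $\sum_i\ell_i$. So $\sum_i\ell_i\ge\ell+3m/2$, and $3\rho\ge2\ell$. In both cases $2\ell-3\le3(\ell-v+1)$, as required.
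\end{proof}

Let $f=|F|\ge2$. The \emph{multiplicity} of a pair is the number of triples of $F$ containing it. It is at least two, since a triple with a private pair shares only a forest with the other triples. Lemma~\ref{lem:pairs} gives
\[
0\le\sum_{\text{pairs}}(\text{multiplicity}-2)=3f-2\ell\le3\xi .
\]
Thus $\xi\ge0$. Since $j\le3(j-2)$ for $j\ge3$,
\begin{equation}\label{sing}
\text{the pairs of multiplicity at least $3$ have total multiplicity at most $9\xi$.}
\end{equation}

\subsection{Cutting a surface down to a sphere}

The Euler genus of a closed connected surface $\Sigma$ is $\dim H_1(\Sigma;\mathbb F_2)$, which equals two minus its Euler characteristic.

\begin{lem}\label{lem:cut}
Let $\Sigma$ be a closed connected simplicial surface with $f$ faces and Euler genus $\mathfrak g$, and let $k\ge2$ be an integer. There is a set $\Gamma$ of at most $3f/(2k)+(2k+1)\mathfrak g$ edges such that cutting along $\Gamma$ gives one sphere with holes. The graph $\Gamma$ has no vertex of degree one. It splits into at most $3\mathfrak g$ paths, possibly closed, whose inner vertices have degree two in $\Gamma$.
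\end{lem}

\begin{proof}
Take a breadth-first spanning tree, and let the level of a vertex be its distance from the root. For some residue modulo $k$, at most $3f/(2k)$ edges have both ends on the same level with that residue. Put these edges in $\Gamma$. Consecutive levels with that residue bound \emph{slabs} $[a,a+k]$. A cycle of the dual graph that crosses no edge of $\Gamma$ stays in one slab, and such cycles in different slabs are disjoint.

Define the height of a fundamental cycle of the tree as its highest level. The fundamental cycles of height at most $a$ span all cycles on the levels up to $a$. Going greedily by height, choose fundamental cycles $z_1,\dots,z_{\mathfrak g}$ that form a basis of $H_1(\Sigma;\mathbb F_2)$. Add to $\Gamma$ the edges of each $z_i$ whose two ends are within $k$ levels of its height. This adds at most $2k+1$ edges for each $i$.

Let $\alpha$ and $\beta$ be dual cycles, possibly equal, that avoid $\Gamma$ and lie in the slab $[a,a+k]$. Then $\beta$ is homologous to a sum of cycles $z_i$ of height at most $a+k$. Every edge of such a $z_i$ inside the slab belongs to $\Gamma$, so $\alpha$ does not cross it. Hence the mod-$2$ intersection number of $\alpha$ and $\beta$ is zero. The intersection form therefore vanishes on each component of the cut surface. So each component is a sphere with holes.

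We now shrink $\Gamma$. While there are several components, reglue an edge whose two sides lie in different components. Then repeatedly reglue an edge that has an end of degree one in $\Gamma$. Both operations keep every component a sphere with holes. At the end the cut surface is connected, so no nonempty even subgraph of $\Gamma$ bounds a set of faces. Thus the cycle space of $\Gamma$ has dimension at most $\mathfrak g$. A graph with minimum degree at least two and cycle space of dimension at most $\mathfrak g$ splits into at most $3\mathfrak g$ paths as stated.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

We have shown that $\xi\ge0$. Let $f=2v-4+\xi$. In this proof, $O(\cdot)$ hides only absolute constants. We encode the isomorphism type of $F$, with the three nodes of $e_0$ marked, by a list of spheres and a small amount of additional data.

\paragraph{From $F$ to closed surfaces.}
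Take one triangle for each triple, and glue two sides whenever they come from the same pair of multiplicity two. This gives a compact surface with at least $v$ vertices. By \eqref{sing} it has at most $9\xi$ boundary edges. By inseparability it has at most $1+9\xi$ components.

Two edges with the same endpoints must both be boundary edges, and they then form a boundary circle of length two. Close each such circle by gluing its two edges. Close every other boundary circle by a cone with a new apex. The result is a closed simplicial surface $\Sigma$ with $f+O(\xi)$ faces. By Euler's formula, its components have total Euler genus $O(\xi)$, and it has $v+O(\xi)$ vertices. We recover the marked type of $F$ by naming the apices, $O(\xi)$ identifications of vertices, and the marked nodes. There are $f^{O(\xi+1)}$ choices for these data.

\paragraph{From surfaces to spheres.}
Apply Lemma~\ref{lem:cut} to each component of $\Sigma$, and close each hole by a cone. Since $\Gamma$ has no vertex of degree one, no hole has length two. So we obtain simplicial spheres $T_1,\dots,T_r$, with $r\le1+9\xi$. To recover $\Sigma$, name the new apices. For each of the $O(\xi)$ paths, also give its length and the first directed edge of each of its two copies. There are again $f^{O(\xi+1)}$ choices.

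Call a vertex of these spheres \emph{special} if it is an apex or a neighbor of an apex from either step, if it is identified with another vertex, or if it is marked. Put $m=f/k+k(\xi+1)$. There are $O(m)$ special vertices. The total number $v'$ of vertices satisfies $v\le v'\le v+O(m)$ and $v'=O(f)$. Each vertex that is not special corresponds to its own unmarked node of $F$, and its degree is the number of triples at that node.

\paragraph{Weights.}
Fix $\epsilon\in(0,1)$, and let $\mu_{d,n}=n^{-1}\sum_i\theta_i^d\le1$. By \eqref{cond}, $\mu_d^{1/d}\to1$ as $d\to\infty$, and $\mu_{d,n}\to\mu_d$ for each $d$. So there is $A_\epsilon\ge1$ such that, for all large $n$ and all $d\ge1$ and $s\ge0$,
\[
\mu_{d,n}\le(1+\epsilon)^d\mu_d,\qquad 1\le A_\epsilon(1+\epsilon)^d\mu_d,\qquad W_s\le A_\epsilon\{(1+\epsilon)\gamma\}^{s+3}.
\]
The sum of $\theta^F$ over all $F$ of one marked type is at most
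\[
n^{v-3}\prod_{u\text{ not special}}\mu_{\deg u,n}\ \le\ n^{v-3}(1+\epsilon)^{O(f)}A_\epsilon^{O(m)}\prod_{i=1}^r\ \prod_{u\in V(T_i)}\mu_{\deg u}.
\]
By choosing an outer face, regard each $T_i$ as an element of some $\T_{s_i}$. There are $f^{O(\xi+1)}$ choices for $r$ and the sizes $s_i$. Given these, the last double product sums over the spheres to at most
\[
\prod_iW_{s_i}\le A_\epsilon^r\{(1+\epsilon)\gamma\}^{v'} .
\]
Since $\gamma<10$, we have $\gamma^{v'}\le\gamma^v10^{O(m)}$. Altogether,
\[
\sum_F\theta^F\le n^{v-3}\gamma^v\,(1+\epsilon)^{O(f)}\,(10A_\epsilon)^{O(f/k+k(\xi+1))}\,f^{O(\xi+1)} .
\]
Recall that $f\le2v+\xi$ and $\gamma>0$. Choose $\epsilon$ small and then $k$ large, both depending only on $\delta$ and $\nu$. The factors exponential in $v$, other than $\gamma^v$, are then at most $(1+\delta)^v$. The remaining factors are at most $\{C_\delta f^{C_0}\}^{\xi+1}$, with $C_0$ absolute. This proves the theorem. \qed

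\end{document}
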